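# On the Optimality of Unbiased Online Recurrent Optimization among Black-Box Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased Online Recurrent Optimization (UORO) trains recurrent systems in real time, at the price of very noisy gradients. We show that in the worst case no learning rule with the same access to the system improves on both UORO and the forward gradient by more than a constant factor. We consider learners that see transitions only through $k$ Jacobian products per time step, applied to the last $\ell$ steps. They may be biased and may use unlimited memory and computation. Take well-scaled linear recurrent regression tasks with $H$ hidden units, $P\ge H$ parameters and a horizon $T\ge 6\ell$ polynomial in $H$, and let $3\le k\le H^{1-\Omega(1)}$. The minimax number of training episodes is then $\Theta(\min\{TH/\ell,P\}/k)$ times that of backpropagation through time.

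We also prove that variance is the right measure of quality under any restriction on access to an episode. Consider a smooth loss on a finite set of episodes with a unique, nondegenerate interior optimum, and learners that must succeed on all nearby data distributions. The local minimax error after $n$ episodes is asymptotically $V^\star/n$, where $V^\star$ is the least variance of an unbiased estimate of the total gradient.

**Keywords:** recurrent neural networks, online learning, gradient estimation, minimax lower bounds

## 1 Introduction

A system that learns from a sequence has to work out which of its earlier computations caused a later error. If it can revisit the whole sequence, Backpropagation Through Time (BPTT; Werbos, 1990) does this with one Jacobian product per time step. If it cannot, Real-Time Recurrent Learning (RTRL; Williams and Zipser, 1989) gives the same gradient, but needs one product per parameter at every step.

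UORO (Ollivier et al., 2015; Tallec and Ollivier, 2018) reduces this to a constant number of products by replacing the RTRL Jacobian with a random rank-one matrix. Cooijmans and Martens (2019) computed the variance of the resulting estimate of the total gradient. For a well-scaled system with $H$ hidden units and horizon $T$, it is about $TH$ times the squared norm of the gradient. The factor $H$ comes from a projection in space and the factor $T$ from a projection in time. They argued that this variance is the quantity to minimize, and proposed ways to reduce it.

Their analysis raises two questions. Is the factor $TH$ a defect of UORO, or a cost of learning in real time? And does the variance of unbiased estimators limit learning at all? A learning rule need not be unbiased, and need not estimate a gradient.

We answer the first question for learners that treat the transition function as a black box, as UORO does. Suppose that a learner makes a constant number of Jacobian products per step, that $T$ is polynomial in $H$, and that there are $P\ge H$ parameters. On a well-scaled linear task it then needs $\Omega(\min\{TH,P\})$ times as many episodes as BPTT. UORO attains the first term on all such tasks, and the forward gradient attains the second. We also determine how much is gained from more products per step and from a window of past steps.

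We answer the second question for arbitrary restrictions on access, locally around a nondegenerate optimum and for finitely many possible episodes. Any learner that succeeds on all nearby data distributions can be turned into a nearly unbiased gradient estimator with the same access. The variance of that estimator is essentially the learner's sample size times its squared error.

## 2 Outline of the Paper

Section 3 defines learners and estimators and gives a lemma used for both results. Section 4 discusses earlier work.

Section 5 determines the sample complexity of black-box online learning (Theorem 4). Section 6 proves the equivalence between learning and unbiased gradient estimation, for finite samples (Theorem 7) and in the limit (Theorem 8).

Section 7 draws consequences for variance reduction and for REINFORCE, and describes a setting in which bias does help. Supporting results are proved in the appendices.

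## 3 Learning from Episodes

A recurrent system evolves by $h_t=F(h_{t-1},x_t;\theta)$, with $h_t\in\mathbb R^H$ and $\theta\in\mathbb R^P$. An *episode* $\xi$ consists of the inputs and targets for $T$ steps. It determines a total loss $L(\theta;\xi)$, whose gradient in $\theta$ is the *total gradient*. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

A *procedure* is a randomized rule that interacts with one episode and produces a *record*. Formally it is a Markov kernel from episodes to records. An *access model* is any nonempty family of procedures. Examples are the procedures that read an episode once with bounded memory, and those that make a bounded number of Jacobian products per step.

A *learner* receives $n$ independent, identically distributed episodes $\xi_1,\dots,\xi_n$. It applies to each a procedure from the access model, chosen from a random seed and the earlier records. Its output $\hat\theta\in\mathbb R^P$ is any function of the seed and the records. Parameter updates within an episode are part of the procedure. An *estimator* is a learner with $n=1$. All maps are assumed measurable.

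Let $\mathcal H_i$ be the $\sigma$-algebra generated by the seed and the first $i$ records. The contribution of episode $i$ to the output is
$$\Delta_i=\mathbb E[\hat\theta\mid\mathcal H_i]-\mathbb E[\hat\theta\mid\mathcal H_{i-1}].$$

**Lemma 1.** *If $\mathbb E\|\hat\theta\|^2<\infty$, then $\sum_i\mathbb E\|\Delta_i\|^2\le\operatorname{Var}\hat\theta$. Moreover, for every square-integrable scalar function $s$ with $\mathbb E\,s(\xi_i)=0$,*
$$\mathbb E[s(\xi_i)\hat\theta]=\mathbb E[s(\xi_i)\Delta_i].$$

*Proof.* The $\Delta_i$ are martingale increments and hence orthogonal, which gives the first claim. Given $\mathcal H_i$, the output is independent of $\xi_i$, so we may replace $\hat\theta$ by $\mathbb E[\hat\theta\mid\mathcal H_i]$. Since $\xi_i$ is independent of $\mathcal H_{i-1}$, subtracting $\mathbb E[\hat\theta\mid\mathcal H_{i-1}]$ changes nothing. ∎

## 4 Other Work on the Limits of Credit Assignment

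Several methods reduce the noise of UORO by spending more computation. Mujika et al. (2018) and Cooijmans and Martens (2019) use the Kronecker structure of standard networks to avoid the spatial projection. Benzing et al. (2019) give a compression step whose variance is minimal among unbiased Kronecker sums of a given format. This is the closest optimality result we know. It concerns one compression step in one format, whereas our bound concerns the data needed by any black-box learner. Massé and Ollivier (2020) prove local convergence of UORO.

The forward gradient propagates one random direction in parameter space (Silver et al., 2022; Baydin et al., 2022). Truncated BPTT (Williams and Peng, 1990) and eligibility traces (Murray, 2019; Bellec et al., 2020) avoid noise by accepting bias. Tallec and Ollivier (2018) also describe how to combine UORO with truncated BPTT, and we use that combination in our upper bound.

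Our lower bound has two standard ingredients. One is the van Trees inequality (Gill and Levit, 1995), which Barnes et al. (2020) applied under communication constraints. The other is the conditional law of a random matrix after adaptive products (Simchowitz et al., 2018; Rangan et al., 2019). What is new is a task that forces the factor $T$ as well as the factor $H$, and its analysis.

Section 6 has antecedents in statistics. Polyanskiy and Wu (2019), building on Donoho and Liu (1991), show by duality that empirical averages are rate-optimal for a scalar linear functional observed through a fixed channel. The asymptotic link between efficiency and unbiasedness for a fixed channel goes back to van der Vaart (1991). Steinberger (2023) obtains exact asymptotic efficiency for one parameter under adaptively chosen locally private channels. Acharya et al. (2021) prove worst-case optimization bounds for three families of channels. Theorem 7 treats vector functionals and arbitrary, adaptively chosen channels at finite $n$.

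The proof of Theorem 7 borrows two devices. One is a Gaussian prior that costs a logarithm (Juditsky and Nemirovski, 2018). The other is integration by parts over the prior, as in the score attack of Cai et al. (2023).

## 5 The Sample Complexity of Black-Box Online Learning

### 5.1 Tasks and Learners

We consider systems whose input at time $t$ is a pair of matrices $x_t=(A_t,J_t)$:
$$h_0=0,\qquad h_t=A_th_{t-1}+J_t\theta .$$
The prediction is $q^\top h_T$ for a readout vector $q$. It is linear in $\theta$, and we write it as $\phi^\top\theta$. The target and the loss are
$$y=\phi^\top\theta^\star+z,\qquad L=\tfrac12(\phi^\top\theta-y)^2,$$
where $\|\theta^\star\|\le1$ and $z\sim\mathcal N(0,1)$ is independent of everything else. A *task* is a joint distribution of the inputs and $q$.

For an interval of steps $I=(s,t]$, let
$$G_I=\sum_{j\in I}A_t\cdots A_{j+1}J_j .$$
This is the Jacobian of $h_t$ with respect to the uses of $\theta$ within $I$.

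**Definition 2.** For $B\ge1$, a task is *$B$-regular* if:

1. $\|q\|\le1$ and $\|A_t\cdots A_{s+1}\|^2\le B$ for all $s<t$, almost surely;
2. $(\mathbb E\|G_I\|_F^4)^{1/2}\le BHP\,|I|/T$ for every interval $I$;
3. $\mathbb E\phi\phi^\top$ is the identity, and $\mathbb E(v^\top\phi)^4\le B^2\|v\|^4$ for all $v$.

The first condition excludes exploding gradients. The second says that the entries of $G_I$ are at most of order $\sqrt{|I|/T}$, as when $T$ uncorrelated contributions add up to order one. The third makes the problem well conditioned, and makes $\|\hat\theta-\theta^\star\|^2$ twice the excess loss.

**Definition 3.** A *$(k,\ell)$-learner* does not see the inputs. At each time $t=1,\dots,T+\ell-1$ of an episode it may make $k$ adaptive queries, each addressed to a step $s\in\{1,\dots,T\}$ with $t-\ell<s\le t$.

- A *forward query* $(h,\theta)$ returns $A_sh+J_s\theta$.
- A *backward query* $v$ returns $(A_s^\top v,\;J_s^\top v)$.

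The learner is shown $q$ and $y$ at time $T$. Its memory and computation are unlimited.

Forward queries cover evaluations of $F$ and Jacobian-vector products. Backward queries are vector-Jacobian products. The case $\ell=1$ is real-time learning, and larger $\ell$ permits truncated backpropagation. Unused queries cannot be saved for later.

Let $n_{k,\ell}(\varepsilon)$ be the least $n$ for which some $(k,\ell)$-learner achieves $\mathbb E\|\hat\theta-\theta^\star\|^2\le\varepsilon$ for every $B$-regular task and every $\theta^\star$ in the unit ball.

**Theorem 4.** *For every $\gamma>1$ there are positive constants $B,H_0,c,C$ with the following property. If*
$$P\ge H\ge H_0,\qquad 6\ell\le T\le H^\gamma,\qquad 3\le k\le H^{1-1/\gamma},\qquad 0<\varepsilon\le\tfrac1{20},$$
*then*
$$c\,\frac P\varepsilon\cdot\frac{\min\{TH/\ell,\,P\}}{k}\;\le\;n_{k,\ell}(\varepsilon)\;\le\;C\,\frac P\varepsilon\cdot\frac{\min\{TH/\ell,\,P\}}{k}.$$
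*The upper bound is attained by stochastic gradient descent, with UORO when $TH/\ell\le P$ and with the forward gradient otherwise. The lower bound holds on a single task that is known to the learner. With unrestricted access to the episodes, the corresponding number lies between $cP/\varepsilon$ and $CP/\varepsilon$, and BPTT attains this order.*

### 5.2 What UORO Achieves

Constants in this subsection depend only on $B$. For $\|\theta\|\le1$, the residual $e=\phi^\top\theta-y$ costs one forward query per step. Condition 3 gives
$$\mathbb E[e\phi]=\theta-\theta^\star,\qquad \mathbb Ee^4=O(1),\qquad\mathbb E\|\phi\|^4=O(P^2).$$
Suppose that $\hat\phi$ has conditional mean $\phi$ given the episode, and that $\mathbb E\|e\hat\phi\|^2\le M$ for all such $\theta$. By Claim 9, projected gradient descent with the estimate $e\hat\phi$ reaches error $\varepsilon$ in $\lceil M/\varepsilon\rceil$ episodes. For BPTT, $\hat\phi=\phi$, and Cauchy–Schwarz gives $M=O(P)$.

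For UORO, cut the episode into blocks of length $\ell'=\lceil\ell/2\rceil$, the last possibly shorter. There are at most $3T/\ell$ blocks. For each block $I=(s,t]$ draw a standard normal $u_I\in\mathbb R^H$ and use it twice:

- Add $u_I$ at time $t$ to a vector $\tilde h$, initially zero, that is propagated by one forward query per step.
- Compute $G_I^\top u_I$ by backpropagating through $I$, with one backward query per step starting at time $s+\ell'$.

The backward passes do not overlap, and they look back at most $2\ell'-2<\ell$ steps. For $\ell=1$ this is plain UORO without rescaling.

Put $b_I=(A_T\cdots A_{t+1})^\top q$, so that $\phi=\sum_IG_I^\top b_I$ and $q^\top\tilde h_T=\sum_Ib_I^\top u_I$. The estimate is
$$\hat\phi=\Big(\sum_Ib_I^\top u_I\Big)\Big(\sum_IG_I^\top u_I\Big).$$
Its conditional mean is $\phi$. The Gaussian fourth-moment formula gives
$$\mathbb E_u\|\hat\phi\|^2=\Big(\sum_I\|b_I\|^2\Big)\Big(\sum_I\|G_I\|_F^2\Big)+2\|\phi\|^2 .$$
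By conditions 1 and 2, the first factor is $O(T/\ell)$ and the second has $L^2$ norm $O(HP)$. The budget allows $\lfloor(k-1)/2\rfloor\ge k/4$ independent copies. Averaging them gives $M=O(P+P\cdot TH/(\ell k))$.

The forward gradient is $\hat\phi=(\phi^\top u)u$ for a standard normal $u\in\mathbb R^P$. It costs one query per step and has $\mathbb E_u\|\hat\phi\|^2=(P+2)\|\phi\|^2$. Averaging $k-1$ copies gives $M=O(P+P^2/k)$.

Since $k\le H\le\min\{TH/\ell,P\}$, the second term dominates in both cases. This proves the upper bounds in Theorem 4.

### 5.3 A Hard Task

The lower bound rests on how much a single record reveals about $z\phi$, the negative gradient at $\theta^\star$. The following form of the van Trees inequality is proved in Appendix A.

**Lemma 5.** *Fix a regular task. Suppose that $\mathbb E\big\|\mathbb E[z\phi\mid\mathrm{record}]\big\|^2\le\mathcal I$ for every allowed procedure and every $\theta^\star$ in the unit ball. Then a learner whose error is at most $\varepsilon\le1/20$ for every such $\theta^\star$ has*
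$$n\ge \frac{P^2}{2\varepsilon\,\mathcal I}.$$

With unrestricted access we may take $\mathcal I=P$, which gives the last claim of Theorem 4. We now construct a task on which $\mathcal I$ is far smaller for $(k,\ell)$-learners. Set
$$d=\lceil4\gamma^2\rceil,\quad N=\Big\lfloor\frac H{d+1}\Big\rfloor,\quad m=\Big\lfloor\frac T{6\ell}\Big\rfloor,\quad R=\lceil m^{1/d}\rceil,\quad\kappa=dR,\quad K=2k .$$
Then $m\ge T/(12\ell)$ and $R\le2H^{1/(4\gamma)}$. Hence $\kappa^2(K+\log m)=o(H)$, and for $H\ge H_0$ we have
$$N\ge40\,\kappa^2(K+\log m).\tag{1}$$

Fix a binary tree with $m$ leaves in which every path from the root makes at most $d$ right turns and meets at most $\kappa$ internal nodes. Such a tree exists by induction on $d$, for any $m\le R^d$. Split the leaves into at most $R$ groups of size at most $R^{d-1}$, build a tree on each group, and join these trees one at a time as right children. This adds at most one right turn and fewer than $R$ internal nodes to any path.

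The hidden state consists of registers $0,\dots,d$, each of dimension $N$. Leftover coordinates are mapped to zero. An episode evaluates the root in register $0$. A node $v$ is evaluated in register $j$ as follows, with all registers not mentioned left unchanged.

1. **Inject or merge.**
   - If $v$ is a leaf, spend $\ell$ steps adding $X_{v,i}\theta/\sqrt{m\ell}$ to register $j$, for $i=1,\dots,\ell$.
   - Otherwise, evaluate the left child $v_1$ in register $j$ and then the right child $v_2$ in register $j+1$. In one more step, add $U_v$ times register $j+1$ to register $j$, and clear register $j+1$.
2. **Scramble.** Spend $\ell$ steps multiplying register $j$ by $O_{v,1},\dots,O_{v,\ell}$ in turn.
3. **Wait.** Do nothing for $\ell$ steps.

The $X_{v,i}$ are $N\times P$ standard Gaussian matrices, and the $U_v$ and $O_{v,i}$ are Haar-distributed orthogonal matrices. The readout $q$ is uniform on the unit sphere of register $0$. All of these are independent. The $2m-1$ nodes use at most $6m\ell\le T$ steps, and we fill the remainder with waiting.

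Write $X_v=\ell^{-1/2}\sum_iX_{v,i}$ and $O_v=O_{v,\ell}\cdots O_{v,1}$. Node $v$ computes $G_v\theta/\sqrt m$, where
$$G_v=O_vX_v\ \text{ at a leaf},\qquad G_v=O_v(G_{v_1}+U_vG_{v_2})\ \text{ otherwise}.\tag{2}$$
Thus $\phi=G_{\mathrm{root}}^\top q/\sqrt m$. Given the orthogonal matrices, $G_v$ has independent $\mathcal N(0,m_v)$ entries, where $m_v$ counts the leaves under $v$.

This task is $B$-regular with $B=\max\{d+1,21\}$. Any product of consecutive $A_t$ maps each register orthogonally into one register, so its squared norm is at most $d+1$. Given the orthogonal matrices, $G_I$ is a centered Gaussian matrix with
$$\mathbb E\|G_I\|_F^2\le\frac{|I|NP}{m\ell}\le \frac{12HP|I|}T,$$
and the fourth moment of its norm is at most three times the square of this. Finally, $\phi$ is standard normal.

The idea of the construction is that a learner can follow only $K$ directions through each scramble. After a merge, the directions that it followed in the two subtrees are almost orthogonal, so they cannot reinforce each other. What the learner knows about $G_v$ therefore stays the size of one leaf, while $G_v$ grows like $\sqrt{m_v}$. The exception is that contributions can add up along a common direction in parameter space, which is what the forward gradient exploits.

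### 5.4 The Information in One Episode

**Proposition 6.** *On this task, for every procedure of a $(k,\ell)$-learner and every $\theta^\star$,*
$$\mathbb E\big\|\mathbb E[z\phi\mid\mathrm{record}]\big\|^2\le C_0K\Big(\frac P{mN}+d\Big),$$
*where $C_0$ is an absolute constant.*

*Proof.* **Enlarging the record.** Reveal each $X_{v,i}$ and $U_v$ at the step where it is used. Also reveal the trajectory of the system at $\theta^\star$, which amounts to one more forward query per step. Let $\mathcal G$ be generated by this information, the procedure's random bits, its queries and answers before time $T$, and $q$.

From time $T$ on, only waiting steps can be queried. Moreover $\phi^\top\theta^\star$ is $\mathcal G$-measurable. The original record is therefore determined by $\mathcal G$ and $z$. Since $z$ is independent of $(\mathcal G,\phi)$, Jensen's inequality gives
$$\mathbb E\big\|\mathbb E[z\phi\mid\mathrm{record}]\big\|^2\le\mathbb E\big\|\mathbb E[\phi\mid\mathcal G]\big\|^2 .$$

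Only the $O_{v,i}$ remain hidden. The scramble of node $v$ is accessible at $2\ell-1$ times, so its $\ell$ matrices receive at most $k(2\ell-1)+\ell<(2k+1)\ell$ queries in total. One of them receives at most $K$.

By Claim 10, the hidden matrices are independent given $\mathcal G$, and $\bar O_v=\mathbb E[O_v\mid\mathcal G]$ has norm at most $1$ and rank at most $K$. Because of the wait, $\bar O_v$ is fixed by the time the evaluation of $v$ ends. By (2), the matrices $Y_v=\mathbb E[G_v\mid\mathcal G]$ satisfy
$$Y_v=\bar O_vX_v\ \text{ at a leaf},\qquad Y_v=\bar O_v(Y_{v_1}+U_vY_{v_2})\ \text{ otherwise}.$$
As $q$ is independent of $Y_{\mathrm{root}}$,
$$\mathbb E\big\|\mathbb E[\phi\mid\mathcal G]\big\|^2=\frac{\mathbb E\|Y_{\mathrm{root}}\|_F^2}{mN}.\tag{3}$$

**A decomposition.** We write $Y_v=Z_v+E_v$, and bound $E_v$ in Frobenius norm and $Z_v$ in spectral norm. At a leaf put $Z_v=Y_v$ and $E_v=0$. At an internal node let $\Lambda_v$ be the orthogonal projector of $\mathbb R^P$ onto the row space of $Z_{v_1}$, let $\Lambda_v^\perp$ be the complementary projector, and put
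$$Z_v=\bar O_v\big(Z_{v_1}+U_vZ_{v_2}\Lambda_v^\perp\big),\qquad E_v=\bar O_v\big(E_{v_1}+U_v(E_{v_2}\Lambda_v^\perp+Y_{v_2}\Lambda_v)\big).$$
These sum to $Y_v$. Each $Z_v$ has rank at most $K$, and both matrices are fixed by the time the evaluation of $v$ ends.

**Bounding $E_v$.** The matrix $U_v$ has mean zero and is independent of all matrices attached to $v_1$ and $v_2$. We first discard the contraction $\bar O_v$ and then expand the square, obtaining
$$\mathbb E\|E_v\|_F^2\le\mathbb E\|E_{v_1}\|_F^2+\mathbb E\|E_{v_2}\|_F^2+\mathbb E\|Y_{v_2}\Lambda_v\|_F^2 .$$
The projector $\Lambda_v$ is $\mathcal G$-measurable. It is fixed before the evaluation of $v_2$ begins, so it is independent of $G_{v_2}$. Hence
$$\mathbb E\|Y_{v_2}\Lambda_v\|_F^2\le\mathbb E\|G_{v_2}\Lambda_v\|_F^2\le KNm_{v_2}.$$
In the sum of $m_{v_2}$ over internal nodes, each leaf is counted once per right turn on its path. Therefore
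$$\mathbb E\|E_{\mathrm{root}}\|_F^2\le KNdm.\tag{4}$$

**Bounding $Z_v$.** Let $W=Z_{v_1}+U_vZ_{v_2}\Lambda_v^\perp$. Its two terms have orthogonal row spaces, so
$$WW^\top\preceq Z_{v_1}Z_{v_1}^\top+U_vZ_{v_2}Z_{v_2}^\top U_v^\top .$$
Let $\Gamma_1,\Gamma_2$ project onto the column spaces of $Z_{v_1},Z_{v_2}$, and let $\alpha_v=\|\Gamma_1U_v\Gamma_2\|$. Two orthogonal projectors satisfy $\|\Gamma+\Gamma'\|\le1+\|\Gamma\Gamma'\|$, as one sees from the Gram matrix of orthonormal bases of their ranges. We obtain both
$$\|Z_v\|^2\le(1+\alpha_v)\max_{i=1,2}\|Z_{v_i}\|^2\qquad\text{and}\qquad\|Z_v\|^2\le\|Z_{v_1}\|^2+\|Z_{v_2}\|^2 .$$
Since $U_v$ is independent of $(\Gamma_1,\Gamma_2)$, Claim 11 and (1) give
$$\Pr\Big[\max_v\alpha_v>1/\kappa\Big]\le m\,9^{2K}\exp\Big(-\frac N{8\kappa^2}\Big)\le m^{-2}.$$

Let $S$ be the largest of the norms $\|X_v\|$. Outside the event above, $\|Z_{\mathrm{root}}\|^2\le(1+1/\kappa)^\kappa S^2\le3S^2$. On the event, $\|Z_{\mathrm{root}}\|^2\le mS^2$. The rank bound, Cauchy–Schwarz and Claim 12 now give
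$$\mathbb E\|Z_{\mathrm{root}}\|_F^2\le4K(\mathbb ES^4)^{1/2}=O(KP).\tag{5}$$

Substituting (4) and (5) into (3), with $\|Y\|_F^2\le2\|Z\|_F^2+2\|E\|_F^2$, completes the proof. ∎

By Lemma 5 and Proposition 6,
$$n_{k,\ell}(\varepsilon)\ge\frac{P}{4C_0K\varepsilon}\min\Big\{mN,\frac Pd\Big\}.$$
Here $d$ depends only on $\gamma$, and $mN\ge TH/(24(d+1)\ell)$. This completes the proof of Theorem 4.

## 6 Variance Determines the Speed of Learning

Theorem 4 concerns the worst task in a class. We now fix one data distribution, allow a nonlinear system, and allow any access model.

### 6.1 From Learners to Estimators

Let $\Xi$ be a finite set of episodes and $\mathcal D$ a distribution on it with full support. For $0<r\le1/2$, define
$$\mathcal F_r=\{f:\Xi\to[-r,r]\ :\ \mathbb E_{\mathcal D}f=0\},\qquad\mathcal D_f(\xi)=(1+f(\xi))\,\mathcal D(\xi).$$
Let $g:\Xi\to\mathbb R^P$ be any function, for instance the total gradient at a fixed parameter, and put $\mu(f)=\mathbb E_{\mathcal D_f}g$. For an estimator $\hat g$, define its variance and its bias by
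$$V(\hat g)=\operatorname{Var}_{\mathcal D}\hat g,\qquad\beta(\hat g)=\max_{f\in\mathcal F_r}\|\mathbb E_{\mathcal D_f}\hat g-\mu(f)\|.$$

**Theorem 7.** *Fix any access model.*

*(a) The average of an estimator $\hat g$ over $n$ episodes estimates $\mu(f)$ with mean squared error at most $(1+r)V(\hat g)/n+\beta(\hat g)^2$, for every $f\in\mathcal F_r$.*

*(b) Suppose that some learner using $n$ episodes estimates $\mu(f)$ with mean squared error at most $\varepsilon>0$, for every $f\in\mathcal F_r$. Then there is an estimator $\hat g$ in the same access model with $\mathbb E_{\mathcal D}\hat g=\mu(0)$ and*
$$V(\hat g)\le\frac{n\varepsilon}{1-r},\qquad\beta(\hat g)^2\le17\,\varepsilon\log\Big(2n+\frac{2\operatorname{Var}_{\mathcal D}g}{\varepsilon}\Big).$$

Neither $P$ nor $|\Xi|$ enters the constants. Part (b) is an existence statement. The estimator accesses its episode exactly as the learner does, but we do not bound the cost of choosing the procedure or of computing the output from the record.

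*Proof.* For (a), observe that
$$\operatorname{Var}_{\mathcal D_f}\hat g\le\mathbb E_{\mathcal D_f}\|\hat g-\mathbb E_{\mathcal D}\hat g\|^2\le(1+r)V(\hat g).$$
For (b), we construct a family of estimators of small variance, and then find a mixture of them with small bias.

**A family of estimators.** Fix $f\in\mathcal F_r$, and define the increments $\Delta_i$ of the learner under $\mathcal D_f$. The estimator $\hat g_f$ draws $i$ uniformly from $\{1,\dots,n\}$ and simulates the learner on $i-1$ episodes that it samples from $\mathcal D_f$ by itself. It then applies the learner's next procedure to the real episode and outputs $n\Delta_i$. By Lemma 1,
$$\mathbb E_{\mathcal D}\|\hat g_f\|^2\le\frac{\mathbb E_{\mathcal D_f}\|\hat g_f\|^2}{1-r}=\frac{n\sum_i\mathbb E\|\Delta_i\|^2}{1-r}\le\frac{n\varepsilon}{1-r}.\tag{6}$$

Let $\psi_f(\xi)=\mathbb E[\hat g_f\mid\xi]$, and let $\zeta_f=\psi_f-g-\mathbb E_{\mathcal D}[\psi_f-g]$ be the centered pointwise bias. Put $\Omega=n+\operatorname{Var}_{\mathcal D}g/\varepsilon$. Since $r\le1/2$, (6) gives
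$$r^2\,\mathbb E_{\mathcal D}\|\zeta_f\|^2\le\tfrac14\big(4n\varepsilon+2\operatorname{Var}_{\mathcal D}g\big)\le\varepsilon\Omega.\tag{7}$$

Let $a(f)$ be the learner's expected output under $\mathcal D_f$, and let $\delta(f)=a(f)-\mu(f)$. These are polynomials in $f$, and $\|\delta\|\le\sqrt\varepsilon$ on $\mathcal F_r$. For a direction $w$ with $\mathbb E_{\mathcal D}w=0$, the score $s=w/(1+f)$ has mean zero under $\mathcal D_f$. Lemma 1 therefore gives
$$\partial_wa(f)=\sum_i\mathbb E[s(\xi_i)\hat\theta]=\sum_i\mathbb E[s(\xi_i)\Delta_i]=\mathbb E_{\mathcal D}[w\psi_f].$$
Hence
$$\partial_w\delta(f)=\mathbb E_{\mathcal D}[w\zeta_f].\tag{8}$$
In words, the bias of $\hat g_f$ is the derivative of the learner's bias. In particular $\zeta_f$ is a polynomial in $f$.

**Mixing.** Take a finite mixture of the $\hat g_f$, and add a constant so that its mean under $\mathcal D$ is $\mu(0)$. By (6), its variance is at most $n\varepsilon/(1-r)$. Its pointwise bias is the corresponding mixture $\zeta$ of the $\zeta_f$, and so
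$$\beta=\max_{\lambda\in\mathcal S}\mathbb E_{\mathcal D}[\lambda^\top\zeta],\qquad\mathcal S=\operatorname{conv}\{\xi\mapsto w(\xi)v\ :\ w\in\mathcal F_r,\ \|v\|\le1\}.$$
The payoff is bilinear, both sets are convex, and $\mathcal S$ is compact. By the minimax theorem (Sion, 1958), we may exchange the infimum over mixtures with the maximum over $\lambda$.

We will show that for each $\lambda\in\mathcal S$ there is an $f\in\mathcal F_r$ with
$$\mathbb E_{\mathcal D}[\lambda^\top\zeta_f]\le\sqrt\varepsilon\,\Big(1+\sqrt{8\log(2\Omega)}\Big).\tag{9}$$
Since $\Omega\ge1$, the square of the right side is strictly less than $17\varepsilon\log(2\Omega)$, so (9) proves (b).

**A random choice of $f$.** Write $\lambda=\sum_jp_jw_jv_j$ as a finite convex combination. Let $\eta_j$ be independent standard normals, let $\sigma^{-2}=8\log(2\Omega)$, and put
$$\omega=\sigma\sum_j\sqrt{p_j}\,\eta_jw_j .$$
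Obtain $f$ by clipping $\omega$ to $[-r/2,r/2]$ and then subtracting the mean under $\mathcal D$. Thus $f\in\mathcal F_r$. Let $\chi(\xi)$ be the indicator of $|\omega(\xi)|<r/2$. Each $\omega(\xi)$ is a centered normal with variance at most $\sigma^2r^2$, so
$$\Pr[\chi(\xi)=0]\le2\exp\big(-1/(8\sigma^2)\big)=1/\Omega .$$

The map $\eta\mapsto\delta(f)$ is bounded and Lipschitz. Almost everywhere,
$$\partial f/\partial\eta_j=\sigma\sqrt{p_j}\,\big(\chi w_j-\mathbb E_{\mathcal D}[\chi w_j]\big).$$
Gaussian integration by parts, (8) and $\mathbb E_{\mathcal D}\zeta_f=0$ now give
$$\sigma\,\mathbb E_\eta\mathbb E_{\mathcal D}[\chi\,\lambda^\top\zeta_f]=\mathbb E_\eta\Big[\Big(\sum_j\sqrt{p_j}\,\eta_jv_j\Big)^{\!\top}\delta(f)\Big]\le\sqrt\varepsilon .$$
The inequality holds because the vector in parentheses has expected squared norm at most $1$. For the clipped part, $\|\lambda(\xi)\|\le r$, so Cauchy–Schwarz and (7) give
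$$\mathbb E_\eta\mathbb E_{\mathcal D}[(1-\chi)\,\lambda^\top\zeta_f]\le\Omega^{-1/2}\sqrt{\varepsilon\Omega}=\sqrt\varepsilon .$$
Thus (9) holds on average over $\eta$, and hence for some $f$. ∎

### 6.2 The Exact Constant

Suppose that each $L(\cdot\,;\xi)$ is three times continuously differentiable on a neighborhood of a compact parameter set. Suppose also that $\mathbb E_{\mathcal D}L$ has a unique minimizer $\theta_0$ on this set, lying in its interior, with positive definite Hessian. We use coordinates in which this Hessian is the identity, so that squared distance is twice the excess loss to second order.

Let $g(\xi)=\nabla L(\theta_0;\xi)$, so that $\mu(0)=0$. For small $f$, compactness and the implicit function theorem show that $\mathbb E_{\mathcal D_f}L$ has a unique minimizer $\theta(f)$, which is twice continuously differentiable in $f$. Its Taylor expansion gives constants $r_0,\rho>0$ with
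$$\|\theta(f)-\theta_0+\mu(f)\|\le\rho r^2\qquad\text{for } f\in\mathcal F_r,\ r\le r_0.\tag{10}$$
Learning $\theta(f)$ and estimating $\mu(f)$ are therefore the same problem, up to $\rho r^2$ in root mean squared error. Theorem 7 applies to learning with this correction.

Define the local minimax error and the least unbiased variance by
$$\operatorname{Err}(n,r)=\inf_{\text{learners}}\ \max_{f\in\mathcal F_r}\mathbb E_{\mathcal D_f}\|\hat\theta-\theta(f)\|^2,$$
$$V^\star=\inf\big\{V(\hat g):\mathbb E[\hat g\mid\xi]=g(\xi)\text{ for all }\xi\big\},$$
with $V^\star=\infty$ if there is no such estimator.

**Theorem 8.** *For finite $\Xi$, under the smoothness and nondegeneracy assumptions above, every access model satisfies*
$$\lim_{n\to\infty}n\operatorname{Err}(n,n^{-1/3})=V^\star .$$

*Proof.* Put $r=n^{-1/3}$, so that $\rho r^2=o(n^{-1/2})$. Given an unbiased $\hat g$, output $\theta_0$ minus its average over the episodes. Theorem 7(a) and (10) show that the upper limit is at most $V^\star$.

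Conversely, suppose that $n\operatorname{Err}(n,r)<V<\infty$ along a subsequence. Theorem 7(b) and (10) give estimators $\hat g_n$ with mean zero under $\mathcal D$ such that
$$\mathbb E_{\mathcal D}\|\hat g_n\|^2\le V+o(1),\qquad\beta(\hat g_n)/r=O\big(n^{-1/6}\sqrt{\log n}\big).$$
Let $\psi_n(\xi)=\mathbb E[\hat g_n\mid\xi]$. The ratio $\beta(\hat g_n)/r$ is a fixed norm of the centered function $\psi_n-g$, so $\psi_n\to g$.

For $\psi:\Xi\to\mathbb R^P$, let $\nu(\psi)$ be the infimum of $(\mathbb E_{\mathcal D}\|\hat g\|^2)^{1/2}$ over estimators with conditional mean $\psi$. This function is absolutely homogeneous. It is also subadditive: use $\hat g_1/p$ with probability $p$ and $\hat g_2/(1-p)$ otherwise, and optimize $p$.

The set on which $\nu$ is finite is therefore a subspace of a finite-dimensional space. It is closed, and $\nu$ is continuous on it. Hence $V^\star=\nu(g)^2=\lim\nu(\psi_n)^2\le V$. ∎

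As usual in local minimax statements, the learner knows the center $\mathcal D$ of the neighborhood. This only strengthens the lower bound. Under standard further regularity conditions, averaged stochastic gradient descent attains the asymptotic variance of a given unbiased estimator without knowing $\theta_0$ (Polyak and Juditsky, 1992).

## 7 Consequences for Variance Reduction and REINFORCE

Consider the task of Section 5.3 at $\theta=\theta^\star$, where the gradient is $-z\phi$ and has variance $P$. Let $\mathcal I$ be the bound of Proposition 6. Any unbiased estimate $\hat g$ computed with $(k,\ell)$ access satisfies
$$P=-\mathbb E[\hat g^\top z\phi]\le\big(\mathcal I\;\mathbb E\|\hat g\|^2\big)^{1/2}.\tag{11}$$
Its variance is thus $\Omega(\min\{TH/\ell,P\}/k)$ times that of BPTT. In particular, take $\ell=1$, constant $k$ and $P\ge TH$. No online choice of the rescaling coefficients or of the matrices $Q_t$ of Cooijmans and Martens (2019) then improves on plain UORO on this task by more than a constant factor.

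The same authors showed that REINFORCE (Williams, 1992) with vanishing hidden-state noise reduces to UORO plus a term that a baseline removes. Through this connection, Theorem 4 also shows that REINFORCE is optimal when $\ell=1$ and $P\ge TH$.

To see this, add noise $\sigma u_t$ to $h_t$ and use the noise-free loss as the baseline. With $s=\sum_tb_t^\top u_t$ and $w=\sum_tJ_t^\top u_t$, the estimate is exactly
$$e\,s\,w+\tfrac\sigma2s^2w .$$
The first term is the UORO estimate. The second is odd in the noise, so its mean is zero. Its second moment is $O(\sigma^2T^2HP)$ on regular tasks, because
$$\mathbb E_u[s^4\|w\|^2]\le15\Big(\sum_t\|b_t\|^2\Big)^2\sum_t\|J_t\|_F^2 .$$
For $\sigma^2\le1/T$, REINFORCE therefore attains the upper bound of Theorem 4 with the same number of queries as UORO.

Bias can still help on particular tasks, if the model is known to be exactly right. Add a term $\phi_0^\top\theta$ to the prediction of the hard task and $\phi_0^\top\theta^\star$ to its target. Here $\phi_0$ is an independent standard normal vector shown at time $T$. The update $e\phi_0$ ignores the recurrent part of the gradient, yet has mean $\theta-\theta^\star$ and second moment $O(P)$, so it learns at the rate of BPTT. Unbiased estimates still obey (11), since $\phi_0$ may be added to $\mathcal G$. This illustrates why Section 6 requires success on all nearby distributions, including those that the model does not fit exactly.

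## 8 Conclusions

We have determined, up to constants, the number of episodes that black-box online learners need on regular linear recurrent tasks, in the parameter range of Theorem 4. When the parameters are numerous, both the spatial and the temporal factor in the variance of UORO are unavoidable. Additional products and longer windows each help only linearly.

We have also shown that, for finitely many episodes and near a nondegenerate optimum, the least variance of an unbiased total gradient estimate is exactly the local minimax constant of learning.

The lower bound does not cover learners that inspect the inputs and exploit a known architecture. Its task also amplifies perturbations by a bounded factor, so it does not settle the case of regular tasks in which every step is a contraction. Worst-case improvements on both UORO and the forward gradient must rely on structure of some such kind.

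## Appendix A. Supporting Results on Learning Rates

The first result is standard (see Nemirovski et al., 2009).

**Claim 9.** *Let $\|\theta^\star\|\le1$ and $\theta_1=0$, and let $\theta_{i+1}$ be the projection of $\theta_i-\hat g_i/i$ onto the unit ball. Suppose that, given the past, $\hat g_i$ has mean $\theta_i-\theta^\star$ and expected squared norm at most $M$. Then $\mathbb E\|\theta_{n+1}-\theta^\star\|^2\le M/n$.*

*Proof.* Let $a_i=\mathbb E\|\theta_i-\theta^\star\|^2$. Projection does not increase the distance to $\theta^\star$, so $a_{i+1}\le(1-2/i)a_i+M/i^2$. Thus $a_2\le M$. If $i\ge2$ and $a_i\le M/(i-1)$, then
$$a_{i+1}\le\frac Mi\Big(\frac{i-2}{i-1}+\frac1i\Big)\le\frac Mi.\qquad∎$$

**Proof of Lemma 5.** By projecting, we may assume that $\|\hat\theta\|\le1$. Let $a(\theta)$ be the mean of $\hat\theta$ when $\theta^\star=\theta$. Only the Gaussian densities of the targets depend on $\theta$. Since $\hat\theta$ is bounded and $\mathbb E\|\phi\|<\infty$, we may differentiate under the expectation. Lemma 1, applied coordinatewise, gives
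$$\operatorname{div}a(\theta)=\sum_i\mathbb E[\hat\theta^\top z_i\phi_i]=\sum_i\mathbb E\big[\Delta_i^\top\,\mathbb E[z_i\phi_i\mid\mathcal H_i]\big]\le\big(n\mathcal I\operatorname{Var}_\theta\hat\theta\big)^{1/2}.$$
The hypothesis applies because, given $\mathcal H_{i-1}$, the procedure is fixed and episode $i$ is fresh.

Draw $\theta$ from the density
$$p(\theta)=\prod_{j=1}^P\sqrt P\cos^2\big(\pi\sqrt P\,\theta_j/2\big)$$
on the cube $|\theta_j|\le P^{-1/2}$, which lies in the unit ball. This density vanishes on the boundary and satisfies $\mathbb E_p\|\nabla\log p\|^2=\pi^2P^2$. Integration by parts gives
$$P=\mathbb E_p\operatorname{div}a+\mathbb E_p\big[(a-\theta)^\top\nabla\log p\big]\le\big(n\mathcal I\,\mathbb E_p\operatorname{Var}_\theta\hat\theta\big)^{1/2}+\pi P\big(\mathbb E_p\|a-\theta\|^2\big)^{1/2}.$$
The two expectations on the right sum to at most $\varepsilon$. Cauchy–Schwarz therefore yields $P^2\le\varepsilon(n\mathcal I+\pi^2P^2)$. The claim follows because $\pi^2\varepsilon\le1/2$. ∎

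## Appendix B. Supporting Results on Random Matrices

**Claim 10.** *Suppose that independent Haar orthogonal matrices are queried adaptively through finitely many products $Ox$ and $O^\top x$, while variables independent of them may also be revealed. Given the record, the matrices are independent. The conditional mean of each matrix $O$ is $O\Pi$, where $\Pi$ projects onto the span of its forward queries and the answers to its backward queries.*

*Proof.* An answer $w=O^\top x$ is equivalent to $Ow=x$. The record thus determines $O$ on the stated span $\mathcal V$. We show by induction that the matrices are conditionally independent, each acting as a uniformly random isometry from $\mathcal V^\perp$ onto $(O\mathcal V)^\perp$.

Given the record so far, the next query is a fixed vector addressed to a fixed matrix. Observing a function of that matrix alone preserves independence. The answer reveals the remaining isometry, or its inverse, on at most one new direction. By invariance of the uniform measure under the stabilizer of that direction, the isometry remains uniform on the complement. Revealing independent variables has no effect.

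The conditional law is consequently invariant under changing the sign of $O$ on $\mathcal V^\perp$, so its mean is $O\Pi$. ∎

**Claim 11.** *Let $\Gamma_1,\Gamma_2$ be fixed orthogonal projectors of rank at most $K$ in $\mathbb R^N$, and let $U$ be Haar orthogonal. For $0<t\le1$,*
$$\Pr[\|\Gamma_1U\Gamma_2\|>t]\le9^{2K}\exp(-Nt^2/8).$$

*Proof.* The unit spheres of the two ranges have $1/4$-nets of size at most $9^K$. The norm is at most twice the maximum of $x^\top Uy$ over these nets (Vershynin, 2018, Chapter 4). Each $x^\top Uy$ is distributed as one coordinate of a uniform unit vector, which exceeds $s$ with probability at most $\exp(-Ns^2/2)$ (Ball, 1997, Lemma 2.2). Take $s=t/2$ and apply a union bound. ∎

**Claim 12.** *Let $S$ be the largest spectral norm of $m$ standard Gaussian $N\times P$ matrices, where $\log m\le N\le P$. Then $\mathbb ES^4=O(P^2)$.*

*Proof.* Each norm exceeds $\sqrt N+\sqrt P+t$ with probability at most $\exp(-t^2/2)$ (Davidson and Szarek, 2001, Theorem II.13). Hence $\Pr[S>2\sqrt P+t]\le\exp(P-t^2/2)$, and integrating this tail gives the claim. ∎
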